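# Neighbors as Stale Reads: A Tight Empirical Bernstein Inequality for Graph-Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent data, the empirical Bernstein inequality bounds the error of a sample mean by a multiple of its estimated standard deviation, plus a remainder of order $1/n$. We determine what becomes of this inequality when the data have a dependency graph with neighborhoods of size at most $D$. Our main tool is an exponential inequality, obtained by treating each variable's neighbors as writes missed by an asynchronous update. We prove three results. (1) At confidence level $1-\alpha$, the inequality holds with the variance of the sum, Bernstein's leading constant, and remainder $(D\log(2/\alpha)/n)^{3/4}$; a PAC-Bayes version also holds. (2) This remainder is optimal among all valid confidence intervals, so the classical $1/n$ form fails even on graphs of degree three. (3) On $d$-dimensional lattices, the optimal exponent is $1$ for $d\le2$, $5/6$ for $d=3$, and $3/4$ for $d\ge4$.

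## 1 Introduction

Generalization bounds and confidence intervals both rest on controlling the average $\bar X$ of variables $X_1,\dots,X_n\in[0,1]$ with common mean $\mu$. For independent variables, the empirical Bernstein inequality [4, 19, 25] states that, with probability $1-\alpha$,

$$
|\bar X-\mu|\;\lesssim\;\frac{\sqrt{\hat V L}}{n}+\frac Ln,\qquad L=\log\frac2\alpha, \tag{1}
$$

where $\hat V$ estimates $\sigma^2=\operatorname{Var}(\sum_iX_i)$. The right side is computable from the data, and it adapts to the actual noise in $\bar X$. Versions of (1) exist for learned hypotheses [23] and for several models of time-ordered data [2, 5, 20].

Many datasets have no time order. Ranked pairs share items, and measurements on a lattice or a social network are correlated with nearby ones. The usual model for such data is a *dependency graph*. Janson [14] proved Hoeffding and Bernstein inequalities in this model by coloring the graph. Coloring also underlies later PAC-Bayes and concentration bounds [1, 15, 22]; see [26] for a survey. In its Bernstein form it replaces $\sigma^2$ by $\chi_f\sum_i\operatorname{Var}(X_i)$, where $\chi_f$ is the fractional chromatic number. This is too large by a factor of $\chi_f$ when the suspected dependence is absent, and by an unbounded factor when neighbors are negatively correlated.

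Two other lines of work use $\sigma^2$ itself. Wald intervals estimate it [3, 16], but are justified only asymptotically. Cumulant and related expansions [8, 10, 13] give finite-sample bounds when it is known. The resulting exponential inequalities typically have a cubic error term (a recent instance is [24, Lemma 49]), which leads to a remainder of order $n^{-2/3}$. To our knowledge, it has been open whether (1) holds for dependency graphs and, if it does not, what the correct remainder is.

We settle this question using an idea from asynchronous optimization. De Sa, Zhang, Olukotun and Ré [9] showed that a martingale proof for a sequential algorithm survives stale reads once the potential is given an extra term that accounts for the missed writes. A variable in a dependency graph is in a similar position: it is unpredictable from a copy of the data that misses its neighbors. Building the corresponding correction, and proving lower bounds to match, gives three results.

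1. We prove (1) for every dependency graph, with leading term $\sqrt{2\hat VL}/n$ and remainder $O((DL/n)^{3/4})$. We extend the bound to unequal means, and to PAC-Bayes bounds under approximate independence.
2. We prove that no valid interval has a smaller remainder, up to an absolute constant. The hard instance has $\sigma=0$, so enlarging the leading constant does not help.
3. We find the optimal exponent for lattices of every dimension. The $1/n$ remainder fails by a polynomial factor exactly when the dimension is at least three.

The next section presents the model and the exponential inequality. Full proofs are in the appendices.

## 2 Main Result

The difficulty with a general graph is that revealing the variables one at a time does not produce a useful martingale. At a typical moment, a constant fraction of the unrevealed variables may have a revealed neighbor. We start from the sequential argument and then repair it.

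**Statement 1.** *Let $Y_1,\dots,Y_n\in[-1,1]$ be martingale differences, and let $|\lambda|\le1/2$. Then*

$$
\mathbf E\exp\Big(\lambda\sum_iY_i-\frac{\lambda^2}2\sum_iY_i^2+\frac{\lambda^3}3\sum_iY_i^3\Big)\le\exp(n\lambda^4).
$$

*Proof.* The product $\prod_i(1+\lambda Y_i)$ has mean one, and $\log(1+x)\ge x-x^2/2+x^3/3-x^4$ for $|x|\le1/2$. ∎

Throughout, $C$, $C'$ and $c$ are positive absolute constants whose values may change from line to line. We write $x_+=\max(x,0)$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Modeling Dependence

Let $G$ be a known graph on $\{1,\dots,n\}$. Let $N_i$ consist of $i$ and its neighbors, and let $D=\max_i|N_i|$. Let $K$ be the symmetric matrix with $K_{ij}=1$ if $j\in N_i$ and $K_{ij}=0$ otherwise. Its operator norm is at most $D$.

**Definition 1.** $G$ is a *dependency graph* for $X$ if $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever $I$ and $J$ are disjoint and no edge joins them.

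Our main inequality needs less than this. For $y\in\mathbb R^n$, let the *stale copy* $y^{(i)}$ be $y$ with all coordinates in $N_i$ set to zero. It is what a thread would read if it had missed those writes.

**Definition 2.** A random vector $Y\in[-1,1]^n$ is *$(G,\phi)$-fair* if $\big|\mathbf E[Y_i\mid Y^{(i)}]\big|\le\phi$ almost surely for every $i$.

If $G$ is a dependency graph for $X\in[0,1]^n$, then $X-\mathbf EX$ is $(G,0)$-fair. Taking $G$ to be a power of an underlying graph gives the two-sided form of the graph-mixing condition of [1].

### 2.2 Deviation Bounds for Dependent Sums

For a function $f$ on $\mathbb R^n$, let $\partial_if(y)=f(y)-f(y^{(i)})$ be the error caused by the $i$th stale read. Define

$$
S(y)=\sum_iy_i,\qquad V(y)=\sum_iy_i\,\partial_iS(y)=y^TKy,\qquad R(\ell)=(nD^3\ell^3)^{1/4}.
$$

We write $S$ and $V$ for $S(Y)$ and $V(Y)$. Note that $|V|\le nD$.

**Theorem 1.** *Assume that $Y$ is $(G,\phi)$-fair. For every $v\ge0$ and $\ell>0$,*

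$$
\mathbf P\Big(S>\sqrt{2v\ell}+CR(\ell)+Cn\phi\ \text{ and }\ V\le v\Big)\le e^{-\ell}.
$$

When $\phi=0$, the graph enters only through the realized quadratic form $V$ and the remainder $R(\ell)$.

The proof has two steps, which we sketch here. The first corrects the potential of Statement 1. The variable $Y_i$ is nearly uncorrelated with any potential evaluated at $Y^{(i)}$, so only the difference between the fresh and stale values matters. Bounding that difference by the lengths of the missed steps, as in [9], would give a variance proxy of $nD$. We instead add terms that cancel it through second order:

$$
W_\lambda(y)=\lambda S(y)-\frac{\lambda^2}2V(y)+\lambda^3U(y),\qquad U(y)=\frac16\sum_iy_i\big((\partial_iS(y))^2+\partial_iV(y)\big).
$$

If $G$ has no edges, this is exactly the exponent in Statement 1.

**Lemma 1.** *If $Y$ is $(G,\phi)$-fair and $|\lambda|\le1/D$, then*

$$
\log\mathbf Ee^{W_\lambda(Y)}\le Cn\big(\lambda^4D^3+|\lambda|\phi\big).
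$$

Since the data have no time order, the proof lets $\lambda$ play the role of time. Differentiating an exponential moment in this way is familiar from Stein's method [6, 21].

The second step removes $U$. Bounding it in absolute value would give the exponent $2/3$. Instead, we average $W_\lambda$ with a small multiple of $W_{-\nu}$, where $\nu>\lambda$, so that the cubic terms cancel exactly. Hölder's inequality controls the average, and the quartic error that remains gives the exponent $3/4$.

## 3 Applications

We now turn Theorem 1 into bounds that can be computed from the data.

### 3.1 Fixed Hypothesis, Equal Means

The natural estimate of $\sigma^2$ sums over neighboring pairs:

$$
\hat V=\sum_i\sum_{j\in N_i}(X_i-\bar X)(X_j-\bar X). \tag{2}
$$

It takes $O(nD)$ time to compute.

**Corollary 1.** *Assume that $X\in[0,1]^n$ has dependency graph $G$ and that every $X_i$ has mean $\mu$. Let $\alpha\in(0,1)$ and $L=\log(2/\alpha)$. With probability at least $1-\alpha$,*

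$$
|\bar X-\mu|\;\le\;\frac{\sqrt{2\hat V_+L}}n+C\Big(\frac{DL}n\Big)^{3/4}\;\le\;\frac{\sigma\sqrt{2L}}n+C'\Big(\frac{DL}n\Big)^{3/4}.
$$

The first inequality gives a confidence interval, and the second bounds its width. No stationarity or lower bound on $\sigma$ is needed. The leading term is that of Bernstein's inequality with known variance, including the constant inside the logarithm.

Since $\sigma^2\le\chi_f\sum_i\operatorname{Var}(X_i)$, this leading term is never larger than the one obtained by coloring. If the data happen to be independent, it is smaller by a factor of $\sqrt{\chi_f}$.

### 3.2 Fixed Hypothesis, Unequal Means

In a randomized experiment on a network, the units have different means and the target is their average. Because $K$ need not be positive semidefinite, (2) can then underestimate $\sigma^2$. Following Gao and Ding [12], let $K_+$ be $K$ with its negative eigenvalues replaced by zero.

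**Corollary 2.** *Assume only that $X\in[0,1]^n$ has dependency graph $G$. With probability at least $1-\alpha$, the first inequality of Corollary 1 holds with $\mu=\mathbf E\bar X$ and $\hat V=(X-\bar X\mathbf 1)^TK_+(X-\bar X\mathbf 1)$.*

This estimate can exceed $\sigma^2$, so the interval may be conservative. It is nevertheless valid at every sample size.

### 3.3 Learned Hypothesis, Approximate Independence

Let $X_i(f)\in[0,1]$ be the loss of hypothesis $f$ on example $i$, jointly measurable in $f$ and the data. Let $\mu(f)\in[0,1]$ be its risk, and let $\hat V(f)$ be (2) computed from its losses.

**Corollary 3.** *Assume that $X(f)-\mu(f)\mathbf 1$ is $(G,\phi)$-fair for every $f$, and fix a prior $\pi$. With probability at least $1-\alpha$, every posterior $\rho$ satisfies*

$$
\mathbf E_{f\sim\rho}|\bar X(f)-\mu(f)|\le\frac{\sqrt{2\big(\mathbf E_{f\sim\rho}\hat V(f)\big)_+L_\rho}}n+C\Big(\frac{DL_\rho}n\Big)^{3/4}+C\phi,
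$$

*where $L_\rho=\mathrm{KL}(\rho\|\pi)+\log(12n^2/\alpha)$.*

The bounds of [1, 22] divide the sample size by a fractional chromatic number in their leading term. Here that term depends on the correlations observed in the losses. The remainder depends on $D$, so coloring can still be better at small sample sizes when $\chi_f\ll D$.

## 4 Lower Bounds

Call a law on $[0,1]^n$ *admissible* if it has dependency graph $G$ and its coordinates have a common mean. An interval $I(X)$ is *valid* if it contains that mean with probability at least $1-\alpha$ under every admissible law. It may depend on $G$ and $\alpha$, and it need not be centered at $\bar X$.

### 4.1 Worst-Case Graphs

**Theorem 2.** *Let $N$ be an even integer exceeding an absolute constant, and let $k\ge1$. There is a graph with $n=kN$ and $D=4k$ for which the following holds. If $\alpha\le1/20$ and $L=\log(2/\alpha)\le\sqrt N$, then for every valid interval there is an admissible law with $\sigma=0$ under which*

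$$
\mathbf P\Big(\operatorname{length}I(X)\ge c\,(DL/n)^{3/4}\Big)\ge\frac12 .
$$

Corollary 1 is therefore tight in $n$, $D$ and $\alpha$ simultaneously over this range. Someone who knew that $\sigma=0$ could report $\mu=\bar X$ exactly, so the entire remainder is the cost of learning the variance.

In the hard instance, neighbors on an expander exchange random amounts, and these cancel in the sum. We compare this with a law that adds independent noise of variance about $n^{-1/2}$ at each vertex. Apart from its average, that noise can be rewritten as a small change in the amounts exchanged, which is hard to detect. Its average moves $\bar X$ by about $n^{-3/4}$. A related fourth-root barrier appears for honest confidence balls in nonparametric regression [18].

### 4.2 Lattices

On a graph with poor expansion, the added noise is easier to detect. Let $G$ be the nearest-neighbor torus $(\mathbb Z/s\mathbb Z)^d$, so that $n=s^d$. Fix $d$ and $\alpha<1/20$. Call $\gamma$ *achievable* if there are a constant $A$ and valid intervals, one for each $s\ge3$, whose length is at most $A(\sigma/n+n^{-\gamma})$ with probability at least $3/4$ under every admissible law.

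**Theorem 3.** *The supremum of the achievable exponents is $1$ for $d\le2$, is $5/6$ for $d=3$, and is $3/4$ for $d\ge4$.*

## 5 Conclusion

We treated dependence on neighbors as staleness and corrected a sequential potential accordingly. This gave an empirical Bernstein inequality for dependency graphs with the classical leading term and remainder $(DL/n)^{3/4}$. We showed that this remainder is optimal, and we found the optimal exponent on lattices. We have not optimized the absolute constants, and a characterization of the optimal remainder for each individual graph remains open.

## A Proof of Theorem 1

*Proof of Lemma 1.* We have $W_{-\lambda}(y)=W_\lambda(-y)$, and $-Y$ is also $(G,\phi)$-fair. So we may take $\lambda\ge0$. Put $x=\lambda D\le1$.

We first bound the stale-read errors on $[-1,1]^n$. Applied to a polynomial, $\partial_i$ keeps exactly the monomials that have an index in $N_i$. Hence $|\partial_iS|\le D$ and $|\partial_iV|\le2D^2$.

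Call an ordered triple of vertices *connected* if one of them lies in the neighborhoods of both others; repetitions are allowed. Then $6U$ is a sum of monomials $y_ay_by_c$ over connected triples, with coefficients in $\{0,1,2\}$. At most $3D^2$ connected triples have a given vertex in a given position. So at most $9D^3$ of them meet $N_i$, and $|\partial_iU|\le3D^3$.

Let $\delta_i=\partial_iW_\lambda(Y)$. The bounds above give $|\delta_i|\le x+x^2+3x^3\le5x$, and Taylor's theorem gives

$$
1-e^{-\delta_i}=\lambda\,\partial_iS-\frac{\lambda^2}2\big((\partial_iS)^2+\partial_iV\big)+O(x^3)
$$

with an absolute implied constant. Multiply by $Y_i$ and sum over $i$. By the definitions of $V$ and $U$,

$$
\sum_iY_i(1-e^{-\delta_i})\le\lambda V-3\lambda^2U+Cnx^3. \tag{3}
$$

Let $\Phi(\lambda)=\mathbf Ee^{W_\lambda(Y)}$. Since $W_\lambda(Y)-\delta_i=W_\lambda(Y^{(i)})$, fairness gives

$$
\mathbf E\big[Y_ie^{-\delta_i}e^{W_\lambda(Y)}\big]\le\phi\,\mathbf Ee^{W_\lambda(Y^{(i)})}\le e^5\phi\,\Phi(\lambda). \tag{4}
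$$

Now write $S=\sum_iY_i(1-e^{-\delta_i})+\sum_iY_ie^{-\delta_i}$. By (3) and (4),

$$
\Phi'(\lambda)=\mathbf E\big[(S-\lambda V+3\lambda^2U)e^{W_\lambda(Y)}\big]\le Cn(\lambda^3D^3+\phi)\,\Phi(\lambda).
$$

Integrating from $\Phi(0)=1$ proves the lemma. ∎

The next lemma removes the cubic term. We state it in a form that also serves for Corollary 3.

**Lemma 2.** *Let $0\le v\le nD$ and $0<\ell\le n/D$. There is an affine function $\Gamma_{v,\ell}:\mathbb R^2\to\mathbb R$, depending only on $v,\ell,n,D,\phi$, with two properties.*

*(a) $\mathbf Ee^{\Gamma_{v,\ell}(S,V)}\le1$ for every $(G,\phi)$-fair $Y$.*

*(b) If $\Gamma_{v,\ell}(x,y)\le\ell$ and $y\le v$, then $x\le\sqrt{2v\ell}+CR(\ell)+Cn\phi$.*

*Proof.* Let $0<a\le1$ and $0<\theta\le a/(6D)$. Choose $\epsilon\in(0,1/2]$ with $a=\epsilon/(1-\epsilon)^2$, so that $\epsilon\ge a/4$. Set

$$
p=\frac1{1+\epsilon^3},\qquad\lambda=\frac\theta{p(1-\epsilon^2)}=\theta\,\frac{1-\epsilon+\epsilon^2}{1-\epsilon}\le\frac{3\theta}2,\qquad\nu=\frac\lambda\epsilon.
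$$

Then $\lambda\le\nu\le6\theta/a\le1/D$. Using $1-p=p\epsilon^3$, we obtain

$$
pW_\lambda+(1-p)W_{-\nu}=p\lambda(1-\epsilon^2)S-\frac{p\lambda^2(1+\epsilon)}2V=\theta S-\frac{(1+a)\theta^2}2V.
$$

Also $(1-p)\nu^4\le\lambda^4/\epsilon$ and $(1-p)\nu\le\lambda$. Hölder's inequality and Lemma 1 therefore give (a) for

$$
\Gamma(x,y)=\theta x-\frac{(1+a)\theta^2}2y-C_1n\Big(\frac{\theta^4D^3}a+\theta\phi\Big),
$$

where $C_1$ is an absolute constant.

It remains to choose $a$ and $\theta$. Let $r=(nD^3\ell)^{1/4}$, so that $r\le\sqrt{nD}$ and $R(\ell)=r\sqrt\ell$. Take

$$
w=\sqrt v+10r,\qquad\theta=\frac{\sqrt{2\ell}}w,\qquad a=\frac{100r^2}{w^2}\le1.
$$

This choice is allowed, because $w\le11\sqrt{nD}$ and so

$$
\frac a{6D\theta}=\frac{100\sqrt{nD}}{6\sqrt2\,w}\ge\frac{100}{66\sqrt2}>1.
$$

We have $(1+a)v\le v+100r^2\le w^2$ and $n\theta^3D^3/a=2^{3/2}\sqrt\ell\,r^2/(100w)\le R(\ell)$. Under the hypotheses of (b), it follows that

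$$
x\le\frac\ell\theta+\frac{\theta w^2}2+C_1R(\ell)+C_1n\phi=w\sqrt{2\ell}+C_1R(\ell)+C_1n\phi.
$$

Since $w\sqrt{2\ell}=\sqrt{2v\ell}+10\sqrt2\,R(\ell)$, this proves (b). ∎

*Proof of Theorem 1.* Since $V\le nD$, we may assume $v\le nD$. If $\ell>n/D$, then $R(\ell)>n\ge S$ and the event is empty for $C\ge1$. Otherwise, Lemma 2(b) shows that the event implies $\Gamma_{v,\ell}(S,V)>\ell$. By Lemma 2(a) and Markov's inequality, this has probability at most $e^{-\ell}$. ∎

## B Proofs for Applications

We use Janson's form of Hoeffding's inequality [14, Theorem 2.1]. Suppose that variables $Z_j$ lie in intervals of lengths $c_j$, and have a dependency graph whose closed neighborhoods have size at most $D'$. Then

$$
\mathbf P\Big(\Big|\sum_j(Z_j-\mathbf EZ_j)\Big|\ge t\Big)\le2\exp\Big(-\frac{2t^2}{D'\sum_jc_j^2}\Big). \tag{5}
$$

We also need to change the centering of a quadratic form. Let $M$ be symmetric with operator norm at most $D$. For $\mu\in[0,1]$, let $z=X-\mu\mathbf 1$ and $\hat z=X-\bar X\mathbf 1$. Both vectors lie in $[-1,1]^n$, so

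$$
|z^TMz-\hat z^TM\hat z|=|\bar X-\mu|\,|\mathbf 1^TM(z+\hat z)|\le2Dn|\bar X-\mu|. \tag{6}
$$

*Proof of Corollaries 1 and 2.* If $DL>n$, the claims follow from $|\bar X-\mu|\le1$ and $\hat V\le nD$. So assume $DL\le n$. We use $L\ge\log2$ throughout.

Let $Y=X-\mathbf EX$ and $b=\mathbf EX-\mu\mathbf 1$. Then $S=n(\bar X-\mu)$ and $\mathbf EV=\sigma^2\le nD$. Take $M=K$ for Corollary 1, where $b=0$, and $M=K_+$ for Corollary 2. In both cases $M\succeq K$, $b^TMb\ge0$, and $\hat V=\hat z^TM\hat z$.

We divide the failure probability in a way that depends on $\sigma$. This is permitted because the division appears only in the analysis. Let

$$
r=(nD^3L)^{1/4},\quad u=1+\frac\sigma r,\quad\ell=L+\frac1u,\quad m=L+\log(4u),\quad t=\sqrt{8nD^3m},
$$

and let $v=\min(\sigma^2+t,nD)$. Then $\ell\le3L$, $r^2\le t\le Cr^2u$, and $v\ge\sigma^2$.

The statistic $V$ is a sum of at most $nD$ terms $Y_iY_j\in[-1,1]$. Join two terms when an index of one equals, or is adjacent to, an index of the other. This gives a dependency graph with $D'\le4D^2$. By (5), $|V-\sigma^2|\le t$ except with probability $2e^{-m}$. Since $\|Mb\|_2^2\le nD^2$, (5) also gives $|b^TMY|\le t$ except with probability $2e^{-m}$.

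On the first of these events, $V\le v$. Applying Theorem 1 to $Y$ and $-Y$, we may also require

$$
|S|\le\sqrt{2v\ell}+Cr\sqrt L. \tag{7}
$$

The total failure probability is at most

$$
2e^{-\ell}+4e^{-m}=\alpha\Big(e^{-1/u}+\frac1{2u}\Big)\le\alpha.
$$

Assume that all three bounds hold. By (7), $|S|\le C\sqrt{nDL}$, so $2D|S|\le Cr^2\le Ct$. Since $z=Y+b$, inequality (6) gives

$$
V\le Y^TMY=z^TMz-2b^TMY-b^TMb\le\hat V+Ct.
$$

Thus $v\le V+2t\le\hat V_++Ct$.

Next, suppose that $x\ge\sigma^2$, $y\ge0$ and $x\le y+Ct$. Then

$$
\sqrt x-\sqrt y\le\min\big(\sqrt{Ct},\,Ct/\sigma\big)\le C'r. \tag{8}
$$

For the last step, use the first term when $u\le2$. Otherwise use the second term and $\sigma\ge ru/2$.

By (8), $\sqrt v\le\sqrt{\hat V_+}+Cr$. We also have $\sqrt v\le\sigma+\sqrt t\le Cru$ and $\sqrt\ell\le\sqrt L+1/(2u\sqrt L)$. Together these give

$$
\sqrt{2v\ell}\le\sqrt{2\hat V_+L}+Cr\sqrt L.
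$$

Substitute this into (7) and divide by $n$. Since $r\sqrt L/n=(DL/n)^{3/4}$, we obtain the first inequality in both corollaries.

In Corollary 1, (6) also gives $\hat V\le V+2D|S|\le\sigma^2+Ct$. Applying (8) with $x=\max(\hat V,\sigma^2)$ and $y=\sigma^2$ gives $\sqrt{\hat V_+}\le\sigma+Cr$, which proves the second inequality. ∎

*Proof of Corollary 3.* Define $S(f)$ and $V(f)$ from $Y=X(f)-\mu(f)\mathbf 1$. Lemma 2(a), applied to $Y$ and $-Y$, gives $\mathbf Ee^{\Gamma_{v,\ell}(|S(f)|,V(f))}\le2$ for each $f$.

There are at most $2n^2$ integer pairs with $0\le v\le nD$ and $1\le\ell\le n/D$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\alpha$ every such pair satisfies

$$
\mathbf E_{f\sim\pi}e^{\Gamma_{v,\ell}(|S(f)|,V(f))}\le4n^2/\alpha.
$$

Assume this event and fix $\rho$. We may suppose $L_\rho\le n/D$, since otherwise the claim is trivial. Let $x=\mathbf E_\rho|S(f)|$ and $y=\mathbf E_\rho V(f)$, and choose $v=\lceil y_+\rceil$ and $\ell=\lfloor L_\rho\rfloor$. Because $\Gamma_{v,\ell}$ is affine, the Donsker–Varadhan inequality gives

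$$
\Gamma_{v,\ell}(x,y)\le\mathrm{KL}(\rho\|\pi)+\log(4n^2/\alpha)\le L_\rho-1\le\ell.
$$

By Lemma 2(b),

$$
x\le\sqrt{2vL_\rho}+CR(L_\rho)+Cn\phi. \tag{9}
$$

Since $v\le nD$, this implies $x\le C\sqrt{nDL_\rho}+Cn\phi$. Using $DL_\rho\le R(L_\rho)$, we deduce

$$
\sqrt{DL_\rho x}\le CR(L_\rho)+C\sqrt{DL_\rho\,n\phi}\le C'R(L_\rho)+C'n\phi.
$$

Finally, (6) gives $v\le(\mathbf E_\rho\hat V)_++1+2Dx$. Substitute this into (9), split the square root, apply the last display and $\sqrt{L_\rho}\le R(L_\rho)$, and divide by $n$. ∎

## C Proofs for Worst-Case Graphs

Both of our lower bounds use the following change of measure.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\le1/20$ and $t>0$. Let $\eta$ and $\eta_0$ be random vectors whose laws are invariant under negation, with $\mathbf 1^T\eta_0=0$. Write $\eta=\zeta\mathbf 1+\eta^\perp$ with $\mathbf 1^T\eta^\perp=0$, and let $Q$ be the law of $(\zeta,\eta^\perp)$. Suppose that another law $Q'$ for this pair satisfies:*

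*(i) under $Q'$, the vector $\eta^\perp$ has the law of $\eta_0$;*

*(ii) $Q'(t\le\zeta\le1/8\mid\eta^\perp)\ge4/9$ almost surely;*

*(iii) $\mathrm{KL}(Q'\|Q)\le c_0\log(2/\alpha)$.*

*If $\mathbf P(m\notin I(m\mathbf 1+\eta))\le\alpha$ for every $m\in[1/4,3/4]$, then there is $\mu\in[3/8,5/8]$ such that $I(\mu\mathbf 1+\eta_0)$ has length at least $2t$ with probability at least $1/2$.*

*Proof.* Let $\mathrm{kl}$ denote binary relative entropy. The ratio $\mathrm{kl}(1/9\,\|\,2\alpha)/\log(2/\alpha)$ is positive and continuous on $(0,1/20]$, and it tends to $1/9$ as $\alpha\to0$. Choose $c_0>0$ below its infimum.

Let $\omega$ be the uniform law for $\mu$ on $[3/8,5/8]$. Let $E$ be the event that the lower endpoint of $I(\mu\mathbf 1+\eta^\perp)$ exceeds $\mu-t$, and let $E'=E\cap\{t\le\zeta\le1/8\}$.

To bound the probability of $E'$, draw $m$ uniformly from $[1/4,3/4]$, independently of $\eta$, and put $\mu=m+\zeta$. Given any $\eta$ with $0\le\zeta\le1/8$, the density of $\mu$ on $[3/8,5/8]$ is half that of $\omega$. On $E'$ the interval misses $m$. Hence $(\omega\otimes Q)(E')\le2\alpha$.

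If $(\omega\otimes Q')(E)>1/4$, then (ii) gives $(\omega\otimes Q')(E')\ge1/9$. Data processing would then give $\mathrm{KL}(Q'\|Q)\ge\mathrm{kl}(1/9\,\|\,2\alpha)$, contradicting (iii).

So, by (i), the lower endpoint of $I(\mu\mathbf 1+\eta_0)$ is at most $\mu-t$ with probability at least $3/4$ when $\mu\sim\omega$. By reflection, the upper endpoint is at least $\mu+t$ with probability at least $3/4$. Both hold with probability at least $1/2$ on average over $\mu$, and hence for some $\mu$. ∎

*Proof of Theorem 2.* A random cubic graph on $N$ vertices has second adjacency eigenvalue at most $2\sqrt2+o(1)$ with high probability [11]. So for every large even $N$ there is a cubic graph $G_0$ whose Laplacian has spectral gap at least $1/10$.

Form $G$ by replacing each vertex with a clique of size $k$ and fully joining adjacent cliques. Copying each variable $k$ times turns an admissible law on $G_0$ into one on $G$, and preserves $\sigma=0$. Since $D/n=4/N$, it suffices to prove a lower bound of $c(L/N)^{3/4}$ on $G_0$.

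**Routing noise through the edges.** Orient the $3N/2$ edges arbitrarily, and let $B$ be the signed vertex–edge incidence matrix. Let $\Delta=BB^T$ be the Laplacian and $\Delta^\dagger$ its pseudoinverse. Put $T=B^T\Delta^\dagger$ and $J=\mathbf 1\mathbf 1^T/N$. Then

$$
BT=\mathrm{Id}-J,\qquad T\mathbf 1=0,\qquad T^TT=\Delta^\dagger.
$$

In particular, the rows and columns of $T$ and $TT^T$ have Euclidean norm at most $C$.

The rows and columns of $T$ also have $\ell_1$ norm at most $C\log N$. To see this, write $\Delta^\dagger=\frac16\sum_{j\ge0}(P^j-J)$, where $P=\mathrm{Id}-\Delta/6$ is stochastic. Each row of $P^j-J$ has $\ell_1$ norm at most $\min(2,\sqrt N(59/60)^j)$, and these bounds sum to $O(\log N)$.

**The two laws.** Let $\epsilon=c_1\sqrt{L/N}$, where $c_1\le1$ is a constant chosen at the end. Then $\epsilon\le N^{-1/4}$. Let $p$ be the probability density proportional to $(1-x^2)_+^8$, and let $q=(p+\epsilon^2)/(1+4\epsilon^2)$ on $[-2,2]$.

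Take independent variables $F_e\sim p$ and $F'_e\sim q$ on the edges, and independent uniform signs $\xi_i$ on the vertices. With $\kappa=1/28$, define

$$
\eta_0=\kappa BF,\qquad\eta=\kappa(BF'+\sqrt\epsilon\,\xi). \tag{10}
$$

Both vectors are symmetric in law and have entries in $[-1/4,1/4]$. Each entry uses only its own vertex and incident edges, so $G_0$ is a dependency graph. Thus $m\mathbf 1+\eta$ and $m\mathbf 1+\eta_0$ are admissible for $m\in[1/4,3/4]$. The latter has $\sigma=0$, because $\mathbf 1^TB=0$.

Put $u=\sqrt\epsilon\,T\xi$ and $H=F'+u$. Then $\zeta=\kappa\sqrt\epsilon\,\bar\xi$ and $\eta^\perp=\kappa BH$. We regard $Q$ as the law of $(\xi,H)$ and construct $Q'$ on that space. By data processing, a KL bound there implies (iii).

**Properties of the density.** Let $\psi=-\log(p+\epsilon^2)$ and $h=(p+\epsilon^2)^{1/8}\ge\epsilon^{1/4}$. For $1\le j\le4$ we have $|p^{(j)}|\le Cp^{1-j/8}$. Consequently,

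$$
|h'|\le C,\qquad|\psi^{(j)}|\le Ch^{-j},\qquad\int p\,h^{-8}\le2. \tag{11}
$$

Since $\psi'$ is odd, $\int p\,\psi'=0$. Since $\int p''=0$,

$$
\int p\,\big(\psi''-(\psi')^2\big)=-\int\frac{p\,p''}{p+\epsilon^2}=\epsilon^2\int_{-1}^1\frac{p''}{p+\epsilon^2}\le C\epsilon^{3/2}. \tag{12}
$$

**The law $Q'$.** Under $Q'$, let the $H_e$ be independent with density $p$. Given $H$, let the $\xi_i$ be independent signs with means

$$
b_i=\epsilon+g_i,\qquad g=\sqrt\epsilon\,T^T\psi'(H),
$$

where $\psi'$ acts entrywise. The $\ell_1$ bounds on $T$ give $|g_i|\le C\epsilon^{1/4}\log N$ and $|u_e|\le C\sqrt\epsilon\log N$. Because $\epsilon^{1/4}\log N\to0$, for large $N$ we have $|b_i|\le1/2$ and $|u_e|\le1$. For the same reason, $h\ge h(H_e)/2$ on the segment from $H_e$ to $H_e-u_e$.

Condition (i) holds by construction. Since $T\mathbf 1=0$, we have $\sum_ig_i=0$, so $\bar\xi$ has conditional mean $\epsilon$. The Berry–Esseen theorem gives $Q'(\bar\xi\ge\epsilon\mid H)\ge1/2-C/\sqrt N\ge4/9$. Also $\zeta\le\kappa<1/8$. So (ii) holds with $t=\kappa\epsilon^{3/2}$.

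**The KL bound.** From here on, expectations and $L^j$ norms are under $Q'$. A sign with mean $b$ has relative entropy at most $b^2/2+b^4$ from a uniform sign. Under $Q$, the density of $H$ given $\xi$ is $\prod_eq(H_e-u_e)$. Using $\log p\le-\psi$, we get

$$
\mathrm{KL}(Q'\|Q)\le\sum_i\mathbf E\Big[\frac{b_i^2}2+b_i^4\Big]+6N\epsilon^2+\sum_e\mathbf E\big[\psi(H_e-u_e)-\psi(H_e)\big]. \tag{13}
$$

By Taylor's theorem and (11), with all functions on the right evaluated at $H_e$,

$$
\psi(H_e-u_e)-\psi(H_e)\le-\psi'u_e+\tfrac12\psi''u_e^2-\tfrac16\psi'''u_e^3+Ch^{-4}u_e^4. \tag{14}
$$

Let $a=\mathbf E[u\mid H]=\epsilon TT^T\psi'(H)$. The variables $\psi'(H_e)$ are independent and centered, and (11) bounds their eighth moments. The Marcinkiewicz–Zygmund inequality therefore gives

$$
\|b_i\|_{L^8}\le C\sqrt\epsilon,\qquad\|a_e\|_{L^8}\le C\epsilon.
$$

Let $\tau_e=\sum_iT_{ei}^2\le C$. Given $H$, the second and third central moments of $u_e$ are

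$$
\epsilon\sum_iT_{ei}^2(1-b_i^2)\qquad\text{and}\qquad-2\epsilon^{3/2}\sum_iT_{ei}^3\,b_i(1-b_i^2),
$$

and the fourth is at most $C\epsilon^2$. Expanding around $a_e$ shows that each of

$$
\mathbf E[u_e^2\mid H]-\epsilon\tau_e,\qquad\mathbf E[u_e^3\mid H],\qquad\mathbf E[u_e^4\mid H]
$$

has $L^2$ norm at most $C\epsilon^2$. By (11), the factors $\psi''(H_e)$, $\psi'''(H_e)$ and $h^{-4}(H_e)$ have $L^2$ norm at most $C$. Moreover $\sum_e\psi'(H_e)a_e=\|g\|_2^2$. Summing (14) and applying Cauchy–Schwarz, the last sum in (13) is at most

$$
-\mathbf E\|g\|_2^2+\frac\epsilon2\Big(\sum_e\tau_e\Big)\int p\,\psi''+CN\epsilon^2.
$$

Because $\sum_ig_i=0$, the first sum in (13) is at most $\frac12\mathbf E\|g\|_2^2+CN\epsilon^2$. By independence, $\mathbf E\|g\|_2^2=\epsilon(\sum_e\tau_e)\int p\,(\psi')^2$. Combining these facts with (12),

$$
\mathrm{KL}(Q'\|Q)\le\frac\epsilon2\Big(\sum_e\tau_e\Big)\int p\,\big(\psi''-(\psi')^2\big)+CN\epsilon^2\le C'N\epsilon^2=C'c_1^2L.
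$$

The constant $C'$ does not depend on $c_1$, so a small enough $c_1$ gives (iii). Lemma 3 now yields length at least $2\kappa\epsilon^{3/2}=c(L/N)^{3/4}$ with probability at least $1/2$. ∎

## D Proofs for Lattices

In this section, constants may depend on $d$ and $\alpha$. It suffices to consider large $n$, since for bounded $n$ we can use the interval $[0,1]$.

*Proof of Theorem 3, achievability.* Corollary 1 achieves $3/4$ in every dimension. We show that $\min(1/2+1/d,\,1-\delta)$ is also achievable for every $\delta\in(0,1)$, which covers $d\le3$. The interval is a padded convex hull of independent estimates, as in [17].

Choose $k$ with $(2/3)^k\le\alpha/2$. Choose $k$ pairwise nonadjacent arcs of $\mathbb Z/s\mathbb Z$, each of length $\lfloor s/(2k)\rfloor$. Let $\vartheta_j(x)$ depend only on the first coordinate of the site $x$. It vanishes outside the $j$th arc and rises linearly to $\pi/2$ at the midpoint of that arc. It then changes by at most $C/s$ along each edge.

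The weights $f_j=\sin\vartheta_j$ satisfy $f_j^T\mathbf 1\ge cn$. Define

$$
\hat\mu_j=\frac{f_j^TX}{f_j^T\mathbf 1},\qquad I=\Big[\min_j\hat\mu_j-n^{\delta-1},\ \max_j\hat\mu_j+n^{\delta-1}\Big].
$$

We first check validity. Let $Y=X-\mu\mathbf 1$. We claim that, for large $n$, uniformly over admissible laws,

$$
\mathbf P(\hat\mu_j>\mu+n^{\delta-1})\le2/3.
$$

If $\operatorname{Var}(f_j^TY)\le n^\delta$, this follows from Chebyshev's inequality. Otherwise we use Janson's central limit theorem [13, Theorem 2]. It implies that a sum of $n$ uniformly bounded variables with a bounded-degree dependency graph is asymptotically normal whenever its standard deviation is at least a fixed positive power of $n$. So $\mathbf P(f_j^TY>0)\to1/2$ along every sequence of such laws, and hence uniformly. This proves the claim.

The same bound holds for the lower tail. The $\hat\mu_j$ are independent because their supports are nonadjacent. Thus $I$ misses $\mu$ with probability at most $2(2/3)^k\le\alpha$.

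To bound the length, let $\Sigma$ be the covariance matrix of $X$. Its entries are at most $1$ in absolute value and vanish on distinct nonadjacent sites. A discrete form of the IMS localization formula [7] gives

$$
\operatorname{Var}\big((\sin\vartheta_j)^TY\big)+\operatorname{Var}\big((\cos\vartheta_j)^TY\big)=\sum_{x,y}\Sigma_{xy}\cos\big(\vartheta_j(x)-\vartheta_j(y)\big)\le\sigma^2+\frac{Cn}{s^2}.
$$

Each $\hat\mu_j$ therefore has mean $\mu$ and standard deviation at most $C(\sigma/n+n^{-1/2-1/d})$. Chebyshev's inequality and a union bound over $j$ give the required length bound. ∎

*Proof of Theorem 3, impossibility.* Independent Bernoulli variables with mean $1/(2n)$ are all zero with probability at least $1/2$. The law concentrated on the zero vector is also admissible. A valid interval must therefore contain both $0$ and $1/(2n)$ on the zero vector. So no $\gamma>1$ is achievable, which settles $d\le2$.

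For $d\ge3$, use (10) on the torus, with all entries of $F$, $F'$ and $\xi$ standard Gaussian and with $\epsilon\le1$. Take $\kappa=1/(12(2d+1)\sqrt{\log n})$.

Conditioning each Gaussian to have absolute value at most $3\sqrt{\log n}$ preserves independence and symmetry. It makes $m\mathbf 1+\eta$ and $m\mathbf 1+\eta_0$ admissible for $m\in[1/4,3/4]$, and it changes their laws by $o(1)$ in total variation. So a valid interval, extended measurably to $\mathbb R^n$, has miss probability at most $1/20$ under the Gaussian noise $\eta$ once $n$ is large. We apply Lemma 3 at level $1/20$.

Under $Q$, the variable $\zeta\sim\mathcal N(0,\kappa^2\epsilon/n)$ is independent of $\eta^\perp$. On $\mathbf 1^\perp$, the covariances of $\eta^\perp$ and $\eta_0$ are $\kappa^2(\Delta+\epsilon\,\mathrm{Id})$ and $\kappa^2\Delta$, where $\Delta$ is now the Laplacian of the torus.

Under $Q'$, let $\zeta\sim\mathcal N(t,\kappa^2\epsilon/n)$ with $t=c\kappa\sqrt{\epsilon/n}$, and independently give $\eta^\perp$ the law of $\eta_0$. Conditions (i) and (ii) hold for large $n$. Writing $\lambda_j$ for the nonzero eigenvalues of $\Delta$,

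$$
\mathrm{KL}(Q'\|Q)=\frac{c^2}2+\frac12\sum_j\Big[\log\Big(1+\frac\epsilon{\lambda_j}\Big)-\frac\epsilon{\lambda_j+\epsilon}\Big]\le\frac{c^2}2+\frac{\epsilon^2}4\sum_j\lambda_j^{-2}.
$$

The eigenvalues are indexed by the nonzero integer vectors $j\in(-s/2,s/2]^d$, and $\lambda_j\ge16\|j\|_2^2/s^2$. Hence $\sum_j\lambda_j^{-2}$ is at most $Cn^{4/3}$ for $d=3$, and at most $Cn\log n$ for $d\ge4$.

For a small enough $c$, condition (iii) therefore holds with $\epsilon=cn^{-2/3}$ when $d=3$, and with $\epsilon=c(n\log n)^{-1/2}$ when $d\ge4$. These choices give $t=n^{-5/6-o(1)}$ and $t=n^{-3/4-o(1)}$, respectively.

By Lemma 3, the interval has length at least $2t$ with probability at least $1/2-o(1)$ under the conditioned version of some $\mu\mathbf 1+\eta_0$. That law is admissible and has $\sigma=0$, so no larger exponent is achievable. ∎
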